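# A Short Proof of the Data-dependent Robustness Bound for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Wu, Wu and Lei (2025), which bounds the generalization gap of a robust pairwise learning algorithm in terms of the number of partition cells that the sample occupies. The only probabilistic tools are the binomial Hoeffding inequality and one union bound. The argument also sharpens the theorem under the same assumptions: the leading constant drops from $2\sqrt2+2$ to $\sqrt2$, and the second-order term disappears.

**Keywords:** Pairwise learning, Robust algorithms, Generalization bounds

## 1. Introduction

Algorithmic robustness explains generalization through a partition of the sample space into $K$ cells, within which the loss of the learned model changes little near the training data (Xu and Mannor, 2012). The classical bounds grow as $\sqrt{K/n}$, and $K$ may be exponential in the dimension. For pointwise losses, Kawaguchi et al. (2022) replaced $K$ by the number of occupied cells, up to a logarithmic factor.

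Ranking and metric learning use losses that take two examples as input. Wu, Wu and Lei (2025, Theorem 2) obtained the corresponding bound in this setting. Their proof combines two decomposition lemmas with a multinomial inequality of Kawaguchi et al. for data-dependent weights. Most of the difficulty lies in that inequality.

We show that no such inequality is needed. The total variation distance between the empirical and true cell probabilities equals the excess empirical mass of a single set, namely the cells that received more than their expected share of the sample. *Every cell in this set is occupied.* It is therefore enough to apply Hoeffding's inequality to each set of cells, with a tolerance that depends on the size of the set. The passage to pairs takes one further inequality. Section 6.1 contains the complete proof.

## 2. Related Work

### 2.1. Related work on algorithmic robustness

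Xu and Mannor (2012) reduced generalization to the concentration of cell frequencies by averaging the loss over each cell. Bellet and Habrard (2015) carried this reduction over to pairs. Step 3 of our proof is their averaging argument, which also appears as Lemma 18 of Wu et al. (2025).

The closest predecessor is the work of Kawaguchi et al. (2022). They first derive bounds that involve the square roots of the unknown cell probabilities. They then eliminate these unknowns using estimates in both directions, and apply the Cauchy–Schwarz inequality to obtain the number of occupied cells. We owe to them the idea that, since the total mass is one, empty cells can be controlled through occupied ones. The later refinements of Than et al. (2024) reuse their multinomial inequality.

### 2.2. Related work on concentration of empirical distributions

A union bound over sets of cells is the usual proof of the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Proposition A.6.6; see also Weissman et al., 2003). That proof gives every set the same failure probability. We let the failure probability depend on the size of the set, as in Occam's razor bounds (Blumer et al., 1987; McAllester, 1999). The set attaining the total variation distance goes back to Scheffé (1947), and comparing two distributions through their minimum is the standard device behind maximal coupling (Lindvall, 1992). These tools are classical, and our contribution is the proof obtained by combining them.

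Cohen et al. (2020, Theorem 2.1) give an empirical bound on total variation that offers another route to results of this type. It has no dependence on $K$ and can be sharper than our Eq. (6.2). Its proof needs heavier tools: the empirical Rademacher bound, which rests on symmetrization and McDiarmid's inequality, followed by Khintchine's inequality.

## 3. Preliminaries

Let $\mathbf s=(z_1,\dots,z_n)$ consist of independent draws from a distribution $\mu$ on $\mathcal Z$, and write $[n]=\{1,\dots,n\}$. An algorithm $\mathcal A$ maps $\mathbf s$ to a model $\mathcal A_{\mathbf s}\in\mathcal F$. For a loss $\ell:\mathcal F\times\mathcal Z\times\mathcal Z\to[0,\infty)$, put

$$
\mathcal L(f)=\mathbb E_{z,z'}\,\ell(f,z,z'),\qquad
\mathcal L_{\mathrm{emp}}(f)=\frac1{n^2}\sum_{i,j\in[n]}\ell(f,z_i,z_j),
$$

where $z,z'\sim\mu$ are independent of each other and of $\mathbf s$. All sets and functions are assumed measurable. The loss need not be bounded or symmetric.

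Given a partition $\{C_k\}_{k=1}^K$ of $\mathcal Z$, define

$$
p_k=\mu(C_k),\qquad q_k=\frac{|\{i\in[n]:z_i\in C_k\}|}{n},\qquad \mathcal T_{\mathbf s}=\{k\in[K]:q_k>0\}.
$$

For $S\subseteq[K]$, write $p(S)=\sum_{k\in S}p_k$ and $q(S)=\sum_{k\in S}q_k$. The cell averages of the loss and their maximum are

$$
m_{kl}=\mathbb E_{z,z'}\big[\ell(\mathcal A_{\mathbf s},z,z')\mid z\in C_k,\ z'\in C_l\big],\qquad
\xi(\mathcal A_{\mathbf s})=\max_{k,l\in[K]}m_{kl}.
$$

We set $m_{kl}=0$ when $p_kp_l=0$. Any other convention can only increase $\xi(\mathcal A_{\mathbf s})$. Almost surely no training example falls in a cell of probability zero, and we assume this throughout.

## 4. Algorithmic Robustness and Generalization

### 4.1. Robustness

**Definition 1 (Robustness; Bellet and Habrard, 2015)** An algorithm $\mathcal A$ is $(K,\epsilon(\cdot))$-robust if there is a fixed partition $\{C_k\}_{k=1}^K$ of $\mathcal Z$ such that, for every $\mathbf s\in\mathcal Z^n$ and every $(i,j)\in[n]^2$,

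$$
|\ell(\mathcal A_{\mathbf s},z_i,z_j)-\ell(\mathcal A_{\mathbf s},z,z')|\le\epsilon(\mathbf s)
\quad\text{whenever } z_i,z\in C_k \text{ and } z_j,z'\in C_l .
\tag{4.1}
$$

**Theorem 2 (Main result)** *Let $\mathcal A$ be $(K,\epsilon(\cdot))$-robust and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\mathrm{emp}}(\mathcal A_{\mathbf s})|
\le\epsilon(\mathbf s)+\xi(\mathcal A_{\mathbf s})\sqrt{\frac{2|\mathcal T_{\mathbf s}|\ln(2K/\delta)}{n}} .
$$

Since $\sqrt2<2\sqrt2+2$, the main theorem of Wu et al. follows at once, for all $n$, $K$ and $\delta$.

**Corollary 3 (Wu et al., 2025, Theorem 2)** *Under the same assumptions, with probability at least $1-\delta$,*

$$
|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\mathrm{emp}}(\mathcal A_{\mathbf s})|
\le\epsilon(\mathbf s)+\xi(\mathcal A_{\mathbf s})\left((2\sqrt2+2)\sqrt{\frac{|\mathcal T_{\mathbf s}|\ln(2K/\delta)}{n}}+\frac{2|\mathcal T_{\mathbf s}|\ln(2K/\delta)}{n}\right).
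$$

**Remark 4 (Comparison)** Our proof differs from the earlier one in two respects.

First, its tail bound does not involve the unknown $p_k$. There are thus no variances to replace by empirical estimates and no square roots to sum over cells. Empty cells need no separate treatment, and a single one-sided estimate controls both signs of the gap.

Second, it justifies the constants in Corollary 3. The printed proof bounds $\sum_k|p_k-q_k|$ by quoting an inequality for $\sum_k a_k(p_k-q_k)$ with all $a_k=1$, although this signed sum is zero. It also omits a factor of $2$ from the last term. Theorem 2 shows that the statement is nevertheless correct.

**Remark 5 (The cell-weighted variant)** Theorem 5 of Wu et al. states a variant with weights $\alpha_k=\max_l m_{kl}$. With $\beta=\max_{k\notin\mathcal T_{\mathbf s}}\alpha_k$ and $\Lambda=\ln(2K/\delta)$, its bound on the gap is

$$
\epsilon(\mathbf s)+\sum_{k\in\mathcal T_{\mathbf s}}\left[(\beta+\sqrt2\,\alpha_k)\sqrt{\frac{q_k\Lambda}{n}}+\frac{2(\beta+\alpha_k)\Lambda}{n}\right].
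\tag{4.2}
$$

We do not reprove this variant, because it fails in the stated generality. Take $\mathcal Z=[2n+1]$ with singleton cells, so that $\epsilon=0$. Let $p_1=1/2$ and $p_k=1/(4n)$ for $k>1$. Let $\mathcal A_{\mathbf s}=\mathcal T_{\mathbf s}$ and

$$
\ell(f,z,z')=\mathbb I\big[z=1,\ z'\notin f\cup\{1\}\big].
$$

The empirical risk is $0$. At least $n$ of the points $k>1$ are unseen, so the population risk is at least $1/8$. With probability $1-2^{-n}$ the point $1$ is seen, and then $\alpha_1\le1$ and $\beta=\alpha_k=0$ for $k>1$. In that case (4.2) is at most $\sqrt{2\Lambda/n}+2\Lambda/n$, which tends to $0$ as $n\to\infty$ with $\delta$ fixed. This loss is asymmetric, and we make no claim about (4.2) for symmetric losses.

### 4.2. Pseudo-Robustness

The same proof applies when only some training pairs are robust.

**Definition 6 (Pseudo-robustness; Bellet and Habrard, 2015)** An algorithm is pseudo-robust with fraction $\theta(\cdot)$ if, in Definition 1, Eq. (4.1) is required only for a set of $\theta(\mathbf s)n^2$ pairs $(i,j)$, which may depend on $\mathbf s$.

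**Theorem 7 (Analog of Theorem 2)** *For such an algorithm and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\mathrm{emp}}(\mathcal A_{\mathbf s})
\le\theta(\mathbf s)\epsilon(\mathbf s)+\xi(\mathcal A_{\mathbf s})\left(1-\theta(\mathbf s)+\sqrt{\frac{2|\mathcal T_{\mathbf s}|\ln(2K/\delta)}{n}}\right).
$$

This one-sided result sharpens the upper bound on the population risk in Theorem 9 of Wu et al.

## 5. Applications to Metric Learning

Existing robustness estimates can be inserted into Theorem 2 without change. For example, let the inputs lie in a Euclidean ball of radius $R$ and let the label set $\mathcal Y$ be finite. Consider

$$
\min_{\mathbf M\succeq0}\ c\|\mathbf M\|_F+\frac1{n^2}\sum_{i,j\in[n]}g\big(y_{ij}[1-(x_i-x_j)^\top\mathbf M(x_i-x_j)]\big),
$$

where $c>0$, the function $g\ge0$ is $U$-Lipschitz, and $y_{ij}$ is $1$ for equal labels and $-1$ otherwise. Put $g_0=\max\{g(1),g(-1)\}$, fix $\gamma>0$, and let $\mathcal N$ be the $\gamma/2$-covering number of the ball. Bellet and Habrard (2015, Example 1) show that this algorithm is $(|\mathcal Y|\mathcal N,\ 8UR\gamma g_0/c)$-robust. With probability at least $1-\delta$, its absolute generalization gap is therefore at most

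$$
\frac{8UR\gamma g_0}{c}+\xi(\mathcal A_{\mathbf s})\sqrt{\frac{2|\mathcal T_{\mathbf s}|\ln(2|\mathcal Y|\mathcal N/\delta)}{n}} .
$$

## 6. Proof

We use one textbook inequality, and include its proof so that the argument depends on no citation.

**Proposition 8 (Hoeffding, 1963)** *If $N\sim\mathrm{Binomial}(n,a)$ and $u>0$, then $\mathbb P(N/n-a\ge u)\le e^{-2nu^2}$.*

**Proof** The function $\psi(\lambda)=\ln(1-a+ae^\lambda)$ has $\psi(0)=0$, $\psi'(0)=a$ and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\psi(4u)\le4ua+2u^2$. Markov's inequality for $e^{4uN}$ bounds the probability by $e^{n\psi(4u)-4un(a+u)}\le e^{-2nu^2}$. ∎

### 6.1. Proof of Theorem 2

Write $\Lambda=\ln(2K/\delta)$ and $\xi=\xi(\mathcal A_{\mathbf s})$. The bound is trivial for samples with $\xi=\infty$, so Steps 2 and 3 assume that $\xi$ is finite.

**Step 1: one union bound.** For a fixed nonempty $S\subseteq[K]$, the count $nq(S)$ is $\mathrm{Binomial}(n,p(S))$. By Proposition 8, the inequality

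$$
q(S)-p(S)\le\sqrt{\frac{|S|\Lambda}{2n}}
\tag{6.1}
$$

fails with probability at most $e^{-|S|\Lambda}=(\delta/(2K))^{|S|}$. There are at most $K^j$ sets of size $j$, and $\sum_{j\ge1}(\delta/2)^j\le\delta$. So with probability at least $1-\delta$, Eq. (6.1) holds for all $S$ simultaneously, the empty set being trivial.

On this event, take $S=\{k:q_k>p_k\}$. Since $S\subseteq\mathcal T_{\mathbf s}$, we get

$$
\Delta:=q(S)-p(S)\le\sqrt{\frac{|\mathcal T_{\mathbf s}|\Lambda}{2n}} .
\tag{6.2}
$$

**Step 2: from cells to pairs.** Let $\Phi(v)=\sum_{k,l}m_{kl}v_kv_l$ and $r_k=\min\{p_k,q_k\}$. Then $\sum_kr_k=p(S)+1-q(S)=1-\Delta$. For both $v=p$ and $v=q$ we have $v_kv_l\ge r_kr_l$. Since $0\le m_{kl}\le\xi$,

$$
0\le\Phi(v)-\Phi(r)\le\xi\sum_{k,l}(v_kv_l-r_kr_l)=\xi\big(1-(1-\Delta)^2\big)\le2\xi\Delta .
$$

Thus $\Phi(p)$ and $\Phi(q)$ lie in a common interval of length $2\xi\Delta$.

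**Step 3: robustness.** Conditioning on the cells of $z$ and $z'$ gives $\mathcal L(\mathcal A_{\mathbf s})=\Phi(p)$. If $z_i\in C_k$ and $z_j\in C_l$, then averaging (4.1) over $z\in C_k$ and $z'\in C_l$ gives

$$
|m_{kl}-\ell(\mathcal A_{\mathbf s},z_i,z_j)|\le\epsilon(\mathbf s).
$$

A fraction $q_kq_l$ of the $n^2$ training pairs lies in $C_k\times C_l$. Averaging over $(i,j)$ therefore gives $|\Phi(q)-\mathcal L_{\mathrm{emp}}(\mathcal A_{\mathbf s})|\le\epsilon(\mathbf s)$. Together with Step 2 and Eq. (6.2), this yields

$$
|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\mathrm{emp}}(\mathcal A_{\mathbf s})|
\le\epsilon(\mathbf s)+2\xi\Delta
\le\epsilon(\mathbf s)+\xi\sqrt{\frac{2|\mathcal T_{\mathbf s}|\Lambda}{n}} .\qquad ∎
$$

Steps 2 and 3 are deterministic, so the dependence of $m_{kl}$ on the sample causes no difficulty.

### 6.2. Proof of Theorem 7

Steps 1 and 2 do not use robustness. In Step 3, the difference $m_{kl}-\ell(\mathcal A_{\mathbf s},z_i,z_j)$ is at most $\epsilon(\mathbf s)$ for a fraction $\theta(\mathbf s)$ of the pairs. For the others it is at most $\xi$, because $\ell\ge0$. Hence

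$$
\Phi(q)-\mathcal L_{\mathrm{emp}}(\mathcal A_{\mathbf s})\le\theta(\mathbf s)\epsilon(\mathbf s)+(1-\theta(\mathbf s))\,\xi .
$$

Adding $\Phi(p)-\Phi(q)\le2\xi\Delta$ and applying (6.2) gives the claim. ∎

## 7. Conclusion

The data-dependent robustness bound for pairwise learning follows, with smaller constants, from a binomial tail bound and the fact that an overrepresented cell cannot be empty. The argument is not specific to pairs. For a loss of $h$ examples, with the empirical risk averaged over all $n^h$ tuples and the analogous definitions, Step 2 uses $1-(1-\Delta)^h\le h\Delta$. The bound becomes

$$
\epsilon(\mathbf s)+h\,\xi(\mathcal A_{\mathbf s})\sqrt{\frac{|\mathcal T_{\mathbf s}|\ln(2K/\delta)}{2n}} .
$$

The case $h=3$ covers triplet losses, and the case $h=1$ implies Theorem 1 of Kawaguchi et al. (2022).
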